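# Universal Robust Exact Differentiation: The Price of an Unknown Convex Noise Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal estimation of the $k$-th derivative of a signal is studied when a bound on the $m$-th derivative is known but no model of the measurement noise is available. A robust exact differentiator is constructed that adapts the entire impulse response of a linear filter by convex optimization over the recorded input. Its long-run worst-case error is compared with that of the best exact differentiator designed for a given noise class, simultaneously for all classes that are convex, symmetric, shift-invariant, and closed. For $k=m-1$, which includes standard first-order differentiation, it loses at most a factor of two, and no causal differentiator achieves a smaller factor. For $k<m-1$, the best factor lies between $2^{m-k-1}$ and $44^{m-k}$. For $k=m-1$, it is further shown that optimal accuracy for bounded noise of every amplitude is incompatible with any finite factor, and that conceding a small fraction $\mu$ of this accuracy makes the best factor of order $\ln(1/\mu)$. For first-order differentiation of sampled signals, the construction reduces to one finite linear program per sample.

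*Keywords:* Differentiation, Worst-case accuracy, Unknown noise class, Adaptive filtering

## 1 Introduction

Every differentiator has to decide which part of its input is signal and which part is noise. A bound on a higher derivative of the signal often follows from physical limits. The noise is usually less well known. It may combine a small irregular component with ripple, vibrations, or short pulses, and the best way to differentiate depends strongly on which of these are present.

Linear methods, such as high-gain observers (Vasiljevic and Khalil, 2008) and algebraic differentiators (Mboup et al., 2009), are tuned to an assumed noise. Sliding-mode differentiators (Levant, 1998, 2003) are exact in the absence of noise and have the best order of accuracy under bounded noise, without using its amplitude. Filtering differentiators (Levant and Livne, 2020) also reject noise with a small repeated integral, up to a filtering order that is fixed in the design.

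Seeber and Haimovich (2023) determined the cost of an unknown noise *amplitude*. For $|\ddot f|\le L$ and noise bounded by a known $N$, the least worst-case error is $2\sqrt{NL}$. Exact differentiators cannot do better than $2\sqrt{2NL}$, and adapting the step of a difference quotient attains this value for all $N$ at once. The result has since been obtained with Lipschitz continuous output (Aldana-López et al., 2025) and for arbitrary order (Seeber and Haimovich, 2026), where the optimal bounds come from the Landau–Kolmogorov problem (Schoenberg and Cavaretta, 1970). All of these guarantees measure the noise by its amplitude. A large and fast ripple hence counts as large noise, although a suitable filter removes it at almost no cost.

In this paper, the cost of an unknown noise *class* is studied. A differentiator is called $C$-universal if, on every convex, symmetric, shift-invariant, and closed noise class, its long-run worst-case error is at most $C$ times that of the best exact differentiator designed for that class. With a known bound on $f^{(m)}$, the following is shown for the estimation of $f^{(m-1)}$, for every $m\ge2$.

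- A $2$-universal differentiator exists. It is exact from the beginning, and it satisfies an error bound for each individual noise signal.
- No differentiator is $C$-universal with $C<2$.
- No differentiator that attains the optimal bound for every noise amplitude is universal. Staying within a factor $1+\mu$ of that bound is possible, and the best $C$ is then of order $\ln(1/\mu)$.

Universal differentiators also exist for the lower derivatives $f^{(k)}$, with a best factor that grows exponentially in $m-k$. The constructions store the whole past input.

Several tools come from earlier work. The optimality of linear methods for a known convex class is a classical principle of optimal recovery (Marchuk and Osipenko, 1975; Micchelli and Rivlin, 1977). Adaptation by pairwise comparison goes back to Lepski (1991), and comparison through commuting convolution kernels is used by Goldenshluger and Lepski (2008). Juditsky and Nemirovski (2009) and Harchaoui et al. (2018) fit a filter to the data by convex optimization. These statistical works adapt to an unknown signal structure in Gaussian noise, whereas the signal class is known here and the noise is not. Haimovich et al. (2022) differentiate by linear programming when the noise amplitude is known.

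Section 2 states the problem. Sections 3 and 4 derive performance limits for a known and an unknown noise class, respectively. Section 5 presents the differentiator, and the main Theorems 4.1 and 5.1 together give the sharp factor two. Section 6 treats the trade-off with accuracy under bounded noise, and Section 7 treats sampled measurements. Section 8 gives examples, and Section 9 concludes.

**Notation:** Convolution is denoted by $*$, the distributional derivative by $\partial$, and the unit mass at $a$ by $\delta_a$, with $\delta=\delta_0$. The norm $\|\cdot\|_1$ of a measure is its total variation. The kernel $A_h$ equals $1/h$ on $[0,h]$ and zero elsewhere, so that $\|\partial A_h\|_1=2/h$. Powers of kernels are convolution powers.

## 2 Preliminaries and Problem Statement

### 2.1 Signals and noise classes

Fix $L>0$ and integers $1\le k<m$, and let $r=m-k$. Denote by $\mathcal F_L$ the set of functions $f:\mathbb R\to\mathbb R$ for which $f^{(m-1)}$ exists and is $L$-Lipschitz. The measurement is $u=f+\eta$, with $f\in\mathcal F_L$ and $\eta$ locally integrable. A *differentiator* $\mathcal D$ is any map that produces, for each $t>0$, an estimate $y(t)=[\mathcal Du](t)$ of $f^{(k)}(t)$ from the restriction of $u$ to $[0,t]$.

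**Definition 2.1.** A *noise class* is a nonempty set $\mathcal E$ of locally integrable functions on $\mathbb R$ that is

- convex and symmetric, the latter meaning $\mathcal E=-\mathcal E$;
- invariant under all time shifts;
- closed in the following sense: if a continuous function $g$ on $(-\infty,0]$ is the limit of a sequence in $\mathcal E$ in $L^1(-T,0)$ for every $T>0$, then $g$ is the restriction of a member of $\mathcal E$.

Examples are the set $\mathcal E_N$ of measurable functions bounded by $N$, the set of all noises with a given period, and the span of finitely many harmonic oscillations with arbitrary phases. Bounds on moving integrals or on local energy also define noise classes.

### 2.2 Worst-case error, exactness, and universality

The long-run worst-case error of $\mathcal D$ on $\mathcal E$ is
$$
M_{\mathcal D}(\mathcal E)=\limsup_{t\to\infty}\ \sup_{f\in\mathcal F_L,\ \eta\in\mathcal E}\big|[\mathcal D(f+\eta)](t)-f^{(k)}(t)\big|.
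$$
Call $\mathcal D$ *exact* if $M_{\mathcal D}(\{0\})=0$. Let $M^\circ(\mathcal E)$ be the infimum of $M_{\mathcal D}(\mathcal E)$ over all differentiators, and let $M^*(\mathcal E)$ be the infimum over the exact ones. The competing differentiators may be nonlinear, time-varying, and designed for $\mathcal E$.

**Definition 2.2.** Let $1\le C<\infty$. A differentiator $\mathcal D$ is *$C$-universal* if $M_{\mathcal D}(\mathcal E)\le C\,M^*(\mathcal E)$ for every noise class $\mathcal E$.

Two further notions are taken from Seeber and Haimovich (2023). A differentiator is *exact from the beginning* if $[\mathcal Df](t)=f^{(k)}(t)$ for all $f\in\mathcal F_L$ and $t>0$. It is *robust almost from the beginning* if, for each $t_0>0$, the difference $\mathcal D(f+\eta)-\mathcal Df$ tends to zero with $\sup|\eta|$, uniformly in $f\in\mathcal F_L$ and $t\ge t_0$.

### 2.3 Linear differentiators

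Let $\mathcal K_W$ be the set of bounded measurable kernels $\kappa$ that vanish outside $[0,W]$ and satisfy $\kappa*p=p^{(k)}$ for all polynomials $p$ of degree less than $m$. These are finitely many moment conditions, so $\mathcal K_W$ contains smooth kernels for every $W>0$. Let $\mathcal K=\bigcup_W\mathcal K_W$. Taylor's formula gives
$$
f^{(k)}-\kappa*f=K*f^{(m)},\qquad K(\sigma)=\int_\sigma^W\frac{(\sigma-s)^{m-1}}{(m-1)!}\,\kappa(s)\,ds \tag{1}
$$
for $\sigma\in[0,W]$, with $K=0$ elsewhere. Equivalently,
$$
\kappa=\partial^k(\delta-\partial^rK). \tag{2}
$$
Write $b(\kappa)=\|K\|_1$, which is positive by (2). The noise-free error of the filter is at most $Lb(\kappa)$. The rescaled kernel $\kappa_T(s)=T^{-k-1}\kappa(s/T)$ belongs to $\mathcal K_{TW}$ and satisfies
$$
b(\kappa_T)=T^rb(\kappa),\qquad \|\kappa_T\|_1=T^{-k}\|\kappa\|_1. \tag{3}
$$

## 3 Performance Limits for a Known Noise Class

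All lower bounds in this paper rest on inputs that admit two explanations.

**Lemma 3.1.** *Let $\mathcal E_a,\mathcal E_b$ be noise classes. Suppose that $g\in\mathcal F_{2L}$ satisfies $g=\eta_a+\eta_b$ on $(-\infty,0]$, with $\eta_a\in\mathcal E_a$ and $\eta_b\in\mathcal E_b$. Then, every differentiator satisfies*
$$
M_{\mathcal D}(\mathcal E_a)+M_{\mathcal D}(\mathcal E_b)\ge|g^{(k)}(0)|.
$$

**Proof.** The inputs $-g/2+\eta_a$ and $g/2-\eta_b$ agree on $(-\infty,0]$. Delayed by any $t>0$, they produce the same output at time $t$, while the derivatives to be estimated differ by $|g^{(k)}(0)|$. ∎

**Remark 3.2.** If both classes are uniformly bounded, then $g,\dots,g^{(m-1)}$ are bounded on $(-\infty,0]$ by the Landau–Kolmogorov inequalities. The lemma then remains true when the initial values of $f$ are restricted to a sufficiently large bounded set, as is customary for sliding-mode differentiators.

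For $\Lambda>0$, let $\omega_\Lambda(\mathcal E)$ be the supremum of $|g^{(k)}(0)|$ over all $g\in\mathcal F_\Lambda$ that agree with a member of $\mathcal E$ on $(-\infty,0]$. Let $\nu(\kappa,\mathcal E)=\sup_{\eta\in\mathcal E}|(\kappa*\eta)(0)|$. The next proposition is the duality of optimal recovery in the form needed here. It shows that, on every class, requiring exactness has the same effect as doubling $L$.

**Proposition 3.3.** *Every noise class satisfies*
$$
\omega_\Lambda(\mathcal E)=\inf_{\kappa\in\mathcal K}\big(\Lambda b(\kappa)+\nu(\kappa,\mathcal E)\big). \tag{4}
$$
*Moreover, $M^\circ(\mathcal E)=\omega_L(\mathcal E)$ and $M^*(\mathcal E)=\omega_{2L}(\mathcal E)\le2M^\circ(\mathcal E)$.*

**Proof.** The inequality "$\le$" in (4) follows from (1). For the converse, let $\omega_\Lambda(\mathcal E)<c<\infty$. Work in the Fréchet space of functions on $(-\infty,0]$ that are integrable on every $(-T,0)$. Let $H$ be the closure of the restrictions of $\mathcal E$. Let $V$ be the space of polynomials $p$ of degree less than $m$ with $p^{(k)}(0)=0$.

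The set $H+V$ is closed. To see this, let $V_0=\{p\in V:\mathbb Rp\subseteq H\}$, and let $V_1$ be a complement of this subspace in $V$. Since $H$ is closed and convex, $H+V_0=H$. Suppose that $h_j+p_j$ converges, with $h_j\in H$ and $p_j\in V_1$. If $\|p_j\|\to\infty$ along a subsequence, then $p_j/\|p_j\|$ has a limit point $p\ne0$ in $V_1$. Every multiple $sp$ is then a limit point of $-sh_j/\|p_j\|$ and thus lies in $H$, contradicting $p\notin V_0$. Hence $(p_j)$ is bounded, and closedness follows.

Let $\mathcal G$ consist of the restrictions of those $g\in\mathcal F_\Lambda$ whose Taylor polynomial of degree $m-1$ at zero is $ct^k/k!$. This set is convex, and it is compact by the Arzelà–Ascoli theorem. It is disjoint from $H+V$, because $\mathcal E$ is closed and $c>\omega_\Lambda(\mathcal E)$. Strict separation gives a bounded kernel $\kappa$ with compact support in $[0,\infty)$ such that
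$$
\sup_{h\in H+V}(\kappa*h)(0)<\inf_{g\in\mathcal G}(\kappa*g)(0).
$$
The separating functional vanishes on $V$ and is positive at $ct^k/k!$. After multiplication by a positive number, therefore, $\kappa\in\mathcal K$. By (1), the inequality then reads $\nu(\kappa,\mathcal E)<c-\Lambda b(\kappa)$. This proves (4).

Lemma 3.1, applied to the pairs $(\mathcal E,\mathcal E)$ and $(\mathcal E,\{0\})$, gives $M^\circ\ge\omega_L$ and $M^*\ge\omega_{2L}$. For $\kappa\in\mathcal K_W$ and $t\ge W$, the estimate $(\kappa*u)(t)$ has error at most $Lb(\kappa)+\nu(\kappa,\mathcal E)$. To obtain an exact differentiator, take the $k$-th left derivative of $u$ at $t$, or zero if it does not exist. Project this value onto the interval with center $(\kappa*u)(t)$ and radius $Lb(\kappa)$. The result is exact and has error at most $2Lb(\kappa)+\nu(\kappa,\mathcal E)$. The remaining claims now follow from (4). ∎

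For $m=2$ and $\mathcal E=\mathcal E_N$, these values are the bounds $2\sqrt{NL}$ and $2\sqrt{2NL}$ mentioned in the introduction.

## 4 Performance Limits for an Unknown Noise Class

**Theorem 4.1.** *Let $\mathcal D$ be $C$-universal. Then, the following statements hold.*

*a) If $k=m-1$, then $C\ge2$. For $m=2$, this holds even if universality is required only on uniformly bounded noise classes.*

*b) In general, $C\ge2^{r-1}$.*

Multiplying all signals by a constant shows that $2L=1$ may be assumed in this section.

### 4.1 An extremal noise profile

Part a) is proven with two classes that each have $M^*\approx1$, but whose sum contains a $g\in\mathcal F_1$ with $g^{(k)}(0)\approx4$. The following lemma provides the required profile in reversed time $\tau=-t$.

**Lemma 4.2.** *There exist a locally finite signed measure $e_0$ and uniformly bounded functions $e_1,e_2,\dots$ on $\mathbb R$, with $\partial e_{i+1}=e_i$, that have the following properties.*

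*a) On $\tau>0$, $e_0$ is a function and $|e_0-x_0|\le1$, where $x_0$ is a bounded $1$-Lipschitz function with $x_0(0)=4$.*

*b) $|e_i(\tau)-e_i(\sigma)|\le2+|\tau-\sigma|$ for all $i\ge1$ and all $\tau,\sigma\in\mathbb R$.*

**Proof.** *Construction.* Define a $2\pi$-periodic function $S$ and a compactly supported function $\gamma$ by
$$
S(\tau)=\begin{cases}1+\tau&0<\tau\le1\\3-\tau&1<\tau\le4.9\\\tau-6.8&4.9<\tau\le2\pi,\end{cases}
\qquad
\gamma(\tau)=\begin{cases}(1+2\tau)/3&-\frac12\le\tau\le0\\(1-\tau)^3/3&0<\tau\le1\\0&\text{otherwise.}\end{cases}
$$
Over one period, $0<\int S<0.0236$, $\int|S|<7$, and $\int S^2<9.53$. Moreover, $0\le\gamma\le\frac13$, $\int\gamma=\frac16$, and
$$
\partial^2\gamma=\tfrac23\delta_{-1/2}-\tfrac53\delta_0+2(1-\tau)\mathbf 1_{(0,1)}.
$$
Let $\lambda$ be obtained from $\gamma$ by restricting its Fourier transform $\hat\gamma$ to the angular frequencies $|\xi|\le1$. Since $|\hat\gamma|\le\frac16$,
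$$
|\lambda^{(j)}|\le\frac1{6\pi(j+1)}\qquad\text{for all }j\ge0.
$$
Let $\Pi$ be $2\pi$-periodic, equal to $\lambda''$ on $(0,5]$, and constant on $(5,2\pi]$. Choose the constant so that $P=S+\Pi$ has mean zero. Its modulus is at most $(0.0236+\frac1{6\pi})/(2\pi-5)<0.06$, so $|\Pi|\le0.06$. Hence, $\rho=\Pi-\lambda''$ vanishes on $(0,5]$ and satisfies $|\rho|\le0.1$ everywhere. Set
$$
e_0=P+\partial^2(\gamma-\lambda)=S+\partial^2\gamma+\rho,\qquad e_i=P_i+G_i\quad(i\ge1).
$$
Here, $P_i$ is the periodic $i$-fold primitive of $P$ with mean zero, $G_1=\gamma'-\lambda'$ is taken right-continuous, and $G_2=\gamma-\lambda$. For $i\ge3$, the function $G_i$ has the Fourier transform $(\sqrt{-1}\,\xi)^{2-i}\hat\gamma(\xi)\mathbf 1_{|\xi|>1}$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
|G_i|\le\|\gamma\|_2/\sqrt\pi\le1/\sqrt{18\pi}<0.14\qquad\text{for }i\ge3.
$$

*Property a).* Let $\Theta$ be the $2\pi$-periodic function with $\Theta(\tau)=|\tau-4.5|-1.5$ for $|\tau-4.5|\le\pi$. Comparing the linear pieces shows $|S-\Theta|\le0.8$. Set $x_0=4$ for $\tau\le0$, $x_0=4-\tau$ on $[0,5]$, and $x_0=\Theta$ for $\tau\ge5$. This function is $1$-Lipschitz, since $\Theta(5)=-1$. The difference $x_0-e_0$ equals $1$ on $(0,4.9]$, lies in $[0.8,1]$ on $[4.9,5]$, and has modulus at most $0.9$ for $\tau>5$.

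*Property b) for $i\ge2$.* The amplitudes $a_j$ of the harmonics of $P$ satisfy
$$
\sum_j a_j^2\le\big(\sqrt{9.53}+0.06\sqrt{2\pi}\big)^2/\pi<3.4.
$$
For $0\le h\le2\pi$, one has $\sum_{j\ge1}j^{-4}\sin^2(jh/2)=h^2(2\pi-h)^2/96$. By the Cauchy–Schwarz inequality,
$$
|P_i(\tau+h)-P_i(\tau)|\le\sum_j\frac{2a_j|\sin(jh/2)|}{j^2}\le0.4\,h(2\pi-h)\le h+1.44.
$$
The last bound extends to all $h\ge0$ by periodicity. The oscillation of $G_i$ is at most $\frac13+\frac1{3\pi}<0.45$, which gives b). These estimates also show uniform boundedness.

*Property b) for $i=1$.* It has to be shown that $|e_0(I)|\le2+|I|$ for every interval $I=(\sigma,\tau]$. The oscillation of $e_1$ is at most $\frac12\int_0^{2\pi}|P|+\frac53+\frac1{6\pi}<5.5$, so one may assume $|I|\le3.5$. Let $s$ be the density of $e_0$ apart from its two atoms. Since $|\rho|\le0.1$, the following holds.

- One has $s>1$ only in the intervals $[0,2.1]+2\pi j$. The integral of $(s-1)^+$ over such an interval is $2$ for $j=0$ and at most $1.21$ otherwise.
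- One has $s<-1$ only in the intervals $[3.9,5.9]+2\pi j$. The integral of $(-s-1)^+$ over each of them is at most $1$. Over $(-\frac12,3.5]$, it is less than $0.01$.

The interval $I$ meets at most one interval of each family. Let $a$ be the total mass of the atoms in $I$, so that
$$
\pm e_0(I)-|I|\le\pm a+\int_I(\pm s-1)^+.
$$
If $a\in\{0,-1\}$, both right-hand sides are at most $2$. If $a=\frac23$, then $I\subset(-\infty,0)$, and both are at most $\frac23+1.21<2$. If $a=-\frac53$, then $I\subset(-\frac12,3.5]$, and both are at most $\frac53+0.01<2$. ∎

### 4.2 Proof of the Main Theorem 4.1

**Proof of a).** Let $v_i(t)=(-1)^ie_i(-t)$, so that $\dot v_{i+1}=v_i$, and reverse time in $x_0$ as well. For $i\ge1$, let
$$
x_i(t)=\inf_s\big(v_i(s)+1+|t-s|\big).
$$
This function is $1$-Lipschitz, and $|x_i-v_i|\le1$ by Lemma 4.2b).

Fix $\epsilon\in(0,1)$. Convolve all $v_i$ and $x_i$ with a smooth probability density supported in $(0,\epsilon)$, keeping their names. Then $x_0(0)\ge4-\epsilon$. The inequality $|x_i-v_i|\le1$ holds on $\mathbb R$ for $i\ge1$ and on $(-\infty,0]$ for $i=0$. All $v_i,\dot v_i,x_i$ are bounded by a common constant $R$.

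Choose an integer $n\ge2R/\epsilon$. Choose a smooth $\theta:\mathbb R\to[0,1]$ with $\theta(0)=1$, $|\dot\theta|\le1/n$, and support in some interval $(-T_0/2,T_0/2)$. For $0\le i\le n$, let $\tilde v_i=(1-i/n)\theta v_i$ and $\tilde x_i=(1-i/n)\theta x_i$. Then,
$$
\tilde v_n=0,\qquad|\tilde v_i-\dot{\tilde v}_{i+1}|\le\epsilon\quad(i<n),\qquad|\dot{\tilde v}_i|\le2R,\qquad|\dot{\tilde x}_i|\le1+\epsilon.
$$

These blocks are now placed along the time axis. Let $T_j=(n+1)^{j-1}T_0$ for $j=1,\dots,n$. The numbers $\alpha\cdot T=\sum_j\alpha_jT_j$ with $\alpha\in\{-1,\dots,n-1\}^n$ are distinct multiples of $T_0$. Blocks centered at the points $-\alpha\cdot T$ hence do not overlap. With $|\alpha|=\sum_j\alpha_j$, define
$$
v(t)=\sum_{\alpha\in\mathbb N_0^n,\ |\alpha|<n}\tilde v_{|\alpha|}(t+\alpha\cdot T),
$$
and define $x$ in the same way from the $\tilde x_i$. Then, $|\dot x|\le1+\epsilon$, $x(0)\ge4-\epsilon$, and $|x-v|\le1$ on $(-\infty,0]$. Furthermore,
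$$
|\dot v(t)|\le2R,\qquad\Big|v(t)-\frac1n\sum_{j=1}^n\dot v(t-T_j)\Big|\le\epsilon\qquad\text{for all }t\in\mathbb R. \tag{5}
$$
To verify the second inequality, consider the block centered at $-\alpha\cdot T$. If $\alpha\in\mathbb N_0^n$ and $|\alpha|<n$, the expression is a translate of $\tilde v_{|\alpha|}-\dot{\tilde v}_{|\alpha|+1}$. On any other block where it is nonzero, exactly one entry $\alpha_j$ equals $-1$. Only the $j$-th term of the sum then contributes, which gives at most $2R/n\le\epsilon$.

Let $\mathcal E_a$ be the set of all $\eta$ such that $\eta^{(k)}$ is Lipschitz and satisfies (5) almost everywhere in place of $v$. Let $\mathcal E_b$ be the set of all $\eta$ such that $\eta^{(k-1)}$ is $1$-Lipschitz. Both sets are convex, symmetric, and shift-invariant. They are also closed. Indeed, a sequence in either set that converges in $L^1(-1,0)$ has a subsequence that converges locally uniformly on $\mathbb R$, with weak-$*$ convergence of the bounded highest derivative, and the limit satisfies the same constraints.

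If $g\in\mathcal F_1$ agrees with a member of $\mathcal E_a$ on $(-\infty,0]$, then (5) and $|g^{(k+1)}|\le1$ give $|g^{(k)}(0)|\le1+\epsilon$. By Proposition 3.3, $M^*(\mathcal E_a)\le1+\epsilon$. Similarly, $M^*(\mathcal E_b)\le1$.

Let $g,\eta_a,\eta_b$ be the $k$-fold integrals from $-\infty$ of
$$
\frac{x}{1+\epsilon},\qquad\frac{v}{1+\epsilon},\qquad\frac{(x-v)\mathbf 1_{(-\infty,0]}}{1+\epsilon},
$$
respectively. They satisfy the conditions of Lemma 3.1, and therefore
$$
C(2+\epsilon)\ge\frac{4-\epsilon}{1+\epsilon}.
$$
Letting $\epsilon\to0$ yields $C\ge2$. For $m=2$, the functions $\eta_a,\eta_b$ are bounded, so both classes may be intersected with a sufficiently large $\mathcal E_N$.

**Proof of b).** For large $R$, consider the noise classes $\mathcal E_\pm=\{\eta:\eta(t)=\pm R\eta(t-1)\text{ for all }t\}$. Suppose that $g\in\mathcal F_1$ satisfies one of these relations for $t\le0$, and let $z=(g,\dots,g^{(m-1)})$. Taylor's formula gives $z(0)=\Phi z(-1)+d$. Here $\Phi$ is a fixed matrix, all entries of $d$ are bounded by one, and the entry corresponding to $g^{(k)}$ is bounded by $1/r!$. Since $z(-1)=\pm z(0)/R$, it follows that $M^*(\mathcal E_\pm)\le1/r!+O(1/R)$.

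Let $g$ be the $m$-fold integral from $-\infty$ of the function equal to $R^{2j}$ on $(2j-2,2j]$, $j\in\mathbb Z$. Then $g(t)=R^2g(t-2)$, so $g$ is the sum of the two functions $\frac12\big(g(t)\pm Rg(t-1)\big)\in\mathcal E_\pm$. On $(-\infty,0]$, it agrees with a member of $\mathcal F_1$, and $g^{(k)}(0)\ge2^r/r!$. Lemma 3.1 with $R\to\infty$ gives $2C\ge2^r$. ∎

## 5 Universal Robust Exact Differentiators

### 5.1 Proposed differentiator

Fix a window parameter $J\ge3$. At time $t>0$, let
$$
W=\frac tJ,\qquad\overline B=L\Big(\frac W{2r-1}\Big)^r.
$$
A *candidate* consists of a kernel $\kappa\in\mathcal K_W$, a function $x:\mathbb R\to\mathbb R$ whose derivative $x^{(r-1)}$ is $L$-Lipschitz, and a number $\varepsilon$, subject to
$$
|\kappa*u-x|\le\varepsilon\ \text{ on }[W,t],\qquad Lb(\kappa)\le\varepsilon,\qquad B:=\varepsilon+Lb(\kappa)\le\overline B. \tag{6a}
$$
The output of the differentiator is
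$$
y(t)=\inf\big\{x(t)+c_rB:\ (\kappa,x,\varepsilon)\text{ is a candidate}\big\}, \tag{6b}
$$
with $y(t)=0$ if there is no candidate. Here, $c_1=2$. For $r\ge2$, the constant $c_r\le44^r$ is given in (10) below.

A candidate with small cost $B$ is a filter that distorts admissible signals only slightly and whose output resembles the $k$-th derivative of an admissible signal. Problem (6) is convex and uses $u$ only on $[0,t]$.

Its performance is measured against the best filter for the noise that actually occurred. To this end, define
$$
B_t(\eta)=\inf_{\kappa\in\mathcal K_W}\Big(2Lb(\kappa)+\max_{[W,t]}|\kappa*\eta|\Big). \tag{7}
$$

**Theorem 5.1.** *The differentiator (6) is well-defined for every locally integrable input and has the following properties.*

*a) For every $f\in\mathcal F_L$, every locally integrable $\eta$, and every $t>0$ with $B_t(\eta)<\overline B$,*
$$
|y(t)-f^{(k)}(t)|\le c_rB_t(\eta).
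$$

*b) It is exact from the beginning and robust almost from the beginning.*

*c) It is $c_r$-universal. In particular, it is $2$-universal for $k=m-1$, and this factor is the smallest possible.*

**Remark 5.2.** By Proposition 3.3, for $k=m-1$ the long-run worst-case error on each noise class is also at most four times that of any differentiator, exact or not. This factor four is not claimed to be sharp.

The proof is given in Section 5.3.

### 5.2 Compatibility of candidates

The output of a candidate filter may look like a derivative and still consist largely of noise. The next two lemmata show that any two candidates of small cost nevertheless nearly agree, whatever the input is.

**Lemma 5.3.** *Consider two candidates with costs $B_1,B_2$, and let $w=x_1-x_2$. Then, $w=p+q^{(r)}$ on $[t-W,t]$, where $p$ is continuous, $q$ is $r$ times continuously differentiable, and*
$$
|p|\le B_1+B_2,\qquad|q|\le\frac{B_1B_2}{2L}. \tag{8}
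$$

**Proof.** Extend $u$ by zero outside $[0,t]$, and let $v_i=\kappa_i*u$. By (2),
$$
(\delta-\partial^rK_2)*\kappa_1=(\delta-\partial^rK_1)*\kappa_2.
$$
Convolving with $u$ yields $v_1-v_2=\partial^r(K_2*v_1-K_1*v_2)$. Write $v_i=x_i+d_i$, where $d_i$ is continuous and $|d_i|\le\varepsilon_i$ on $[W,t]$. Then $w=p+\partial^rq$, with
$$
p=d_2-d_1+K_2*x_1^{(r)}-K_1*x_2^{(r)},\qquad q=K_2*d_1-K_1*d_2.
$$
The functions $p$ and $\partial^rq=w-p$ are continuous.

Let $\beta_i=Lb(\kappa_i)\le\varepsilon_i$. Since $t\ge3W$, the values of $p$ and $q$ on $[t-W,t]$ involve $d_i$ only on $[W,t]$. Hence, $|p|\le\varepsilon_1+\varepsilon_2+\beta_1+\beta_2=B_1+B_2$ there, and
$$
2L|q|\le2(\beta_2\varepsilon_1+\beta_1\varepsilon_2)=B_1B_2-(\varepsilon_1-\beta_1)(\varepsilon_2-\beta_2)\le B_1B_2.\qquad∎
$$

**Lemma 5.4.** *Any two candidates satisfy $|x_1(t)-x_2(t)|\le c_r(B_1+B_2)$.*

**Proof.** Let $\Sigma=B_1+B_2$ and $h=(\Sigma/(2L))^{1/r}$. From $B_i\le\overline B$, one has $(2r-1)h\le W$. In Lemma 5.3, $|w^{(r)}|\le2L$, $|p|\le\Sigma$, and $|q|\le\Sigma^2/(8L)$.

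For $r=1$, averaging $w=p+\dot q$ over $[t-h,t]$ gives
$$
|w(t)|\le Lh+\Sigma+\frac2h\cdot\frac{\Sigma^2}{8L}=2\Sigma. \tag{9}
$$

For $r\ge2$, let $a_j\ge0$ be the Taylor coefficients of $(-\ln(1-z)/z)^r$, and set
$$
\psi=A_h^r*\sum_{j<r}a_j(\delta-\delta_h)^j,\qquad\bar a=\sum_{j<r}2^ja_j.
$$
On polynomials, convolution with $A_h$ acts as the power series $-z/\ln(1-z)$ in $z=\delta-\delta_h$. Hence, $\psi$ reproduces polynomials of degree less than $r$. It is supported in $[0,(2r-1)h]$, with $\|\psi\|_1\le\bar a$ and $\|\partial^r\psi\|_1\le\bar a(2/h)^r$. Now write
$$
w=\psi*p+(\partial^r\psi)*q+(w-\psi*w)
$$
at time $t$, and bound the last term by Taylor's formula. This gives $|w(t)|\le c_r\Sigma$ with
$$
c_r=\bar a\Big(1+2^{r-2}+\frac{(2r-1)^r}{r!}\Big). \tag{10}
$$
Comparison with the coefficients of $(1-z)^{-r}$ shows $\bar a\le2^{r-1}\binom{2r-1}{r-1}\le8^{r-1}$. Thus, $c_r\le3\cdot8^{r-1}(2e)^r\le44^r$. ∎

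### 5.3 Proof of the Main Theorem 5.1

The observation behind the extension formula of McShane (1934) is used. Suppose that a nonempty family of values $z$ with radii $\varrho$ satisfies $|z-z'|\le\varrho+\varrho'$ for any two members. Then,
$$
y=\inf(z+\varrho)\ \text{ is finite, and }\ |y-z|\le\varrho\ \text{ for every member.} \tag{11}
$$
By Lemma 5.4, this applies to $z=x(t)$ and $\varrho=c_rB$. In particular, the output is well-defined.

**Proof of a).** Let $\kappa\in\mathcal K_W$ and $\nu=\max_{[W,t]}|\kappa*\eta|$, and suppose that $2Lb(\kappa)+\nu\le\overline B$. By (1), the triple $(\kappa,f^{(k)},Lb(\kappa)+\nu)$ is a candidate with cost $2Lb(\kappa)+\nu$. Apply (11) and take the infimum over $\kappa$.

**Proof of b).** Fix $\kappa\in\mathcal K_1$ and $t_0>0$. For $\eta\in\mathcal E_N$, $t\ge t_0$, and $T\le t_0/J$, relation (3) gives
$$
B_t(\eta)\le2LT^rb(\kappa)+NT^{-k}\|\kappa\|_1.
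$$
Let $T\to0$ if $N=0$, and take $T=N^{1/m}$ for small $N>0$. Both claims then follow from a).

**Proof of c).** Let $\kappa\in\mathcal K$ have finite $\nu(\kappa,\mathcal E)$. By shift invariance, for all sufficiently large $t$ and all $\eta\in\mathcal E$,
$$
B_t(\eta)\le2Lb(\kappa)+\nu(\kappa,\mathcal E)<\overline B.
$$
Part a) and Proposition 3.3 give $M_{\mathcal D}(\mathcal E)\le c_rM^*(\mathcal E)$. If no such $\kappa$ exists, then $M^*(\mathcal E)=\infty$ and there is nothing to prove. Optimality of $c_1=2$ is Theorem 4.1a). ∎

## 6 Universality and Optimal Accuracy for Bounded Noise

Under bounded noise, Theorem 5.1 guarantees twice the optimal error for $k=m-1$. This section determines how far that loss can be reduced without giving up universality.

**Theorem 6.1.** *Let $k=m-1$. Let $C(\mu)$ be the infimum of all $C$ for which some $C$-universal differentiator also satisfies*
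$$
M_{\mathcal D}(\mathcal E_N)\le(1+\mu)M^*(\mathcal E_N)\qquad\text{for all }N\ge0. \tag{12}
$$
*There is a constant $a$, depending only on $m$, such that*
$$
\ln(1/\mu)-a\le C(\mu)\le a\ln(1/\mu)\qquad\text{for }0<\mu\le\tfrac12.
$$
*In particular, a differentiator that satisfies (12) with $\mu=0$ is not $C$-universal for any $C$.*

**Remark 6.2.** The last statement applies to the globally optimal differentiator of Seeber and Haimovich (2023). It also applies to any modification of it that retains the bound $2\sqrt{2NL}$ for all $N$.

Assume again $2L=1$. Rescaling the functions in the definition of $\omega_1$ gives $M^*(\mathcal E_N)=\Gamma N^{1/m}$, where $\Gamma\in(0,\infty)$ depends only on $m$.

### 6.1 Proof of the lower bound

It suffices to consider small $\mu$. The noise class $\mathcal E_a=\{se^{t/\mu}:s\in\mathbb R\}$ has $M^*(\mathcal E_a)=\mu$ by Proposition 3.3.

Choose $g\in\mathcal F_1$ with $|g|\le1$ on $(-\infty,0]$ and $|g^{(k)}(0)|\ge\Gamma-\mu$. Changing its sign if necessary, assume $g(0)\ge0$. Redefine it for $t>0$ by $g^{(m)}=\operatorname{sign}g^{(k)}(0)$. By the Landau–Kolmogorov inequalities and Taylor's formula, $|\dot g|\le c$ on $(-\infty,1]$, with $c\ge1$ depending only on $m$. Let
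$$
\eta_a(t)=c\mu e^{t/\mu},\qquad\ell=\mu\ln\frac1{2c\mu}.
$$
For small $\mu$, one has $0<\ell\le1/(2c)$, and $\eta_a\le\mu$ for $t\le-1/(2c)$.

Since $\eta_a(t)\ge\max\{0,ct\}$, the inequality $g-\eta_a\le1$ holds on $(-\infty,\ell]$. On $[-1/(2c),\ell]$, one has $g\ge-\frac12$ and $\eta_a\le\frac12$. Hence, $|g-\eta_a|\le1+\mu$ on all of $(-\infty,\ell]$. Lemma 3.1, shifted by $\ell$ and applied to $\mathcal E_a$ and $\mathcal E_{1+\mu}$, gives
$$
C\mu+(1+\mu)^2\Gamma\ge|g^{(k)}(\ell)|\ge\Gamma-\mu+\ell.
$$
Therefore, $C\ge\ln(1/\mu)-\ln(2c)-1-3\Gamma$. ∎

### 6.2 Proof of the upper bound

By (4), there is a kernel $\kappa^0\in\mathcal K_{W_0}$, for some $W_0$, with $b(\kappa^0)+\|\kappa^0\|_1\le(1+\mu/3)\Gamma$. For $T=N^{1/m}$, relation (3) gives
$$
b(\kappa^0_T)+N\|\kappa^0_T\|_1\le(1+\mu/3)\Gamma N^{1/m}. \tag{13}
$$
Let $K^0$ be associated with $\kappa^0$ by (1), and let $\phi=\delta-\partial K^0$, so that $\partial^k\phi=\kappa^0$. Fix a smooth, compactly supported $\chi$ with integral one and vanishing moments of orders $1,\dots,k-1$. Then $\delta-\chi=\partial^kH$ for an integrable $H$, and
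$$
\phi=H*\kappa^0+\chi-\dot\chi*K^0.
$$
Thus, $\|\phi\|_1\le a_1$, with $a_1\ge1$ depending only on $m$. The same bound holds for $\phi_T=T^{-1}\phi(\cdot/T)$.

Let $j=\lceil\log_2(3/\mu)\rceil$, $J=3j+1$, and $C=(2j+4)a_1$. Define the output as the infimum in (11) over the following two families, or as zero if both are empty.

- The candidates (6a), with value $x(t)$ and radius $CB$.
- The pairs $(f,N)$ with $f\in\mathcal F_L$, $N>0$, $|u-f|\le N$ on $[0,t]$, and $W_0N^{1/m}\le W$. Their value is $f^{(k)}(t)$ and their radius is $(1+\mu)\Gamma N^{1/m}$.

If the values and radii are pairwise compatible, then $C$-universality follows as in Section 5.3. Inequality (12) follows as well, because for $N>0$ the true pair $(f,N)$ belongs to the second family for large $t$.

Two members of the first family are compatible by Lemma 5.4. For two members of the second, apply (1) and (13) to $f_1-f_2\in\mathcal F_1$ with $N=N_1+N_2$. The kernel has length at most $2W\le t$, and $N^{1/m}\le N_1^{1/m}+N_2^{1/m}$.

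It remains to compare a candidate $(\kappa,x,\varepsilon)$ with a pair $(f,N)$. Let $\eta=u-f$ on $[0,t]$ and $\eta=0$ elsewhere, and let $w=x-f^{(k)}$. By (1) and (6a),
$$
|\dot w|\le1,\qquad\|K\|_1\le B\le W/2,\qquad|w-\kappa*\eta|\le B\ \text{ on }[W,t].
$$
Define $Z_i=(\partial^iA_{4B}^j)*K^i$ for $0\le i\le j$, and $Z=\sum_{i<j}Z_i$. Then $\|Z_i\|_1\le2^{-i}$, and $Z$ is supported in $[0,(3j-1)W]$. By (2), the following sum telescopes:
$$
Z*\kappa=\partial^k(Z_0-Z_j).
$$
The probability density $Z_0$ has mean $2jB$, and $Z_i*w=Z_{i-1}*K*\dot w$ for $i\ge1$. Hence, $|w-Z*w|\le(2j+2)B$. Together with $\|Z\|_1\le2$, this gives
$$
|w-Z*\kappa*\eta|\le(2j+4)B\qquad\text{on }[t-W,t].
$$
Convolve with $\phi_T$, where $T=N^{1/m}$, and evaluate at $t$. One has $|w-\phi_T*w|\le b(\kappa_T^0)$ and $\phi_T*Z*\kappa=\kappa_T^0*(Z_0-Z_j)$. Therefore, by (13),
$$
|w(t)|\le CB+b(\kappa_T^0)+(1+2^{-j})N\|\kappa_T^0\|_1\le CB+(1+\mu/3)^2\Gamma N^{1/m}.
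$$
Since $(1+\mu/3)^2\le1+\mu$, this is the required compatibility. Finally, $C$ is at most a constant multiple of $\ln(1/\mu)$ for $\mu\le\frac12$. ∎

## 7 Sample-Based Universal Differentiation

Let $m=2$ and $k=1$. Suppose that only the samples $u_i=f(i\Delta)+\eta_i$, $i=0,\dots,n$, are available, where $n\ge1$. In this section, $(\partial u)_i=(u_i-u_{i-1})/\Delta$, and $*$ is the convolution of sequences.

Let $\ell=\lceil n/3\rceil$. For $K=(K_0,\dots,K_{\ell-2})$, which is empty if $\ell=1$, define
$$
\kappa u=\partial u-K*\partial^2u,\qquad b(K)=\sum_j|K_j|.
$$
This parametrizes all time-invariant linear filters that use $\ell+1$ consecutive samples and differentiate affine functions exactly. The output $y_n$ is the optimal value of
$$
\begin{aligned}
\text{minimize}\quad&x_n+2\big(\varepsilon+Lb(K)\big)\\
\text{subject to}\quad&|(\kappa u)_i-x_i|\le\varepsilon\quad(\ell\le i\le n),\\
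&|x_i-x_{i-1}|\le L\Delta\quad(\ell<i\le n),\\
&Lb(K)\le\varepsilon,\qquad\varepsilon+Lb(K)\le L\ell\Delta,
\end{aligned} \tag{14}
$$
with $y_n=0$ if the problem is infeasible. With slack variables for the $|K_j|$, this is a linear program with $O(n)$ variables and constraints.

**Theorem 7.1.** *Let $m=2$, $k=1$, and $f\in\mathcal F_L$. For any noise sequence $\eta$, let*
$$
B_n(\eta)=\inf_K\Big(2Lb(K)+\max_{\ell\le i\le n}|(\kappa\eta)_i|\Big).
$$
*The output $y_n$ is finite. If $B_n(\eta)<L\ell\Delta$, then*
$$
|y_n-\dot f(n\Delta)|\le2B_n(\eta)+\frac{L\Delta}2.
$$

**Remark 7.2.** Without noise, the error is at most $L\Delta/2$ for all $n\ge1$. This is the least possible bound (Seeber and Haimovich, 2023), so the differentiator is quasi-exact from the beginning in their terminology.

**Proof.** Take two feasible points, and let $\Sigma$ be the sum of their costs $\varepsilon+Lb(K)$. Extend their sequences $x$ as constants to earlier indices, and let $w$ be their difference. The computation in Lemma 5.3 uses only linearity and commutativity, and hence applies to sequences. Since $n\ge3\ell-2$, it gives $w=p+\partial q$, with $|p_i|\le\Sigma$ for $n-\ell<i\le n$ and $|q_i|\le\Sigma^2/(8L)$ for $n-\ell\le i\le n$.

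If $\Sigma=0$, then $w_n=0$. Otherwise, average over the last $h=\lceil\Sigma/(2L\Delta)\rceil\le\ell$ indices to obtain
$$
|w_n|\le L(h-1)\Delta+\Sigma+\frac{\Sigma^2}{4Lh\Delta}\le2\Sigma.
$$
Thus, (11) applies. The sequence $x_i=\big(f(i\Delta)-f((i-1)\Delta)\big)/\Delta$ has increments of at most $L\Delta$. As in Theorem 5.1a), it follows that $|y_n-x_n|\le2B_n(\eta)$. Finally, $|x_n-\dot f(n\Delta)|\le L\Delta/2$. ∎

## 8 Examples

The following bounds hold for (6) with $J=3$, or for (14) in the last example. None of the noise parameters is used by the differentiator.

**Periodic interference.** Let $m=2$. Suppose that $\eta$ is the sum of a member of $\mathcal E_N$ and a locally integrable signal with period $P$, of arbitrary shape and size. The kernel $\partial A_T*A_P$ removes the periodic part and has $b=(T+P)/2$. Optimizing $T$ in (7) gives
$$
|y(t)-\dot f(t)|\le4\sqrt{2NL}+2LP\qquad\text{for }t>6\sqrt{2N/L}+3P.
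$$

**Harmonic interference.** Let $k=m-1$, and let $\mathcal E$ be spanned by the sines and cosines of finitely many angular frequencies, all at least $\Omega>0$. The inequality of Bohr (1935) states that every such trigonometric sum $v$ satisfies $\sup|v|\le\frac\pi{2\Omega}\sup|\dot v|$. By almost periodicity, the suprema may be taken over $(-\infty,0]$. Hence, $M^*(\mathcal E)\le\pi L/\Omega$ and
$$
M_{\mathcal D}(\mathcal E)\le2\pi L/\Omega.
$$
This bound does not depend on the number of frequencies or on the amplitudes. The duration of the transient may depend on the frequencies.

**Noise of any filtering order.** Let $\eta=\sum_{j=0}^q\xi_j^{(j)}$ with $|\xi_j|\le N_j$, and let $T=\max_j(N_j/L)^{1/(m+j)}$. Rescaling a smooth kernel to length $T$ gives $|y(t)-f^{(k)}(t)|\le cLT^r$ for $t>cT$, where $c$ depends only on $m$ and $q$. This is the order of accuracy of the filtering differentiators of Levant and Livne (2020), obtained here without choosing a filtering order.

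**Independent sampled noise.** Let $m=2$, and let the $\eta_i$ be independent, with mean zero and $|\eta_i|\le N$, where $N>0$. For $\beta\in(0,1)$, set
$$
T=\big(N^2\Delta\ln(2n/\beta)/L^2\big)^{1/5},\qquad h=\lceil T/\Delta\rceil,
$$
and suppose that $n\Delta>12T$. Applying two moving averages of $h$ samples to $\partial u$ gives a filter with $b=(h-1)\Delta$ and $2h$ coefficients of modulus $1/(h^2\Delta)$. The inequality of Hoeffding (1963) bounds the probability of $|\sum_ia_i\eta_i|\ge s$ by $2\exp\big(-s^2/(2N^2\sum_ia_i^2)\big)$. A union bound then gives $B_n(\eta)\le4LT$, and hence
$$
|y_n-\dot f(n\Delta)|\le8LT+L\Delta/2,
$$
with probability at least $1-\beta$. At a fixed time, this bound tends to zero as $\Delta\to0$, although the noise amplitude does not.

## 9 Conclusion

With a known bound on $f^{(m)}$, one robust exact differentiator estimates $f^{(m-1)}$ within twice the best long-run worst-case error of exact differentiators, on every convex, symmetric, shift-invariant, and closed noise class. The factor two cannot be reduced. For lower derivatives, the best factor is determined up to the base of its exponential growth. For $f^{(m-1)}$, optimal accuracy at every noise amplitude excludes universality, but it can be approached at a logarithmic cost.

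The proposed differentiators solve an optimization problem whose size grows with time. Recursive approximations, the exact factors for $k<m-1$, and nonconvex noise classes such as sparse outliers of arbitrary size are not treated here.
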